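# The German Tank Problem for Convex Bodies: Volume with User-Specified Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose points are drawn uniformly from an unknown convex body in $\mathbb R^d$ of volume $V$. For $d=1$ this is a German tank problem, and a fixed number of points gives an estimate whose relative error has a known distribution. For $d\ge2$, no nonzero estimate that uses a bounded number of points has this property. This work builds a sequential estimate $\hat V$ that does. For every convex body in every dimension, $\ln(\hat V/V)$ is exactly a scaled difference of two independent gamma random variables, with integer shape $k\ge2$ and variance $\sigma^2$ chosen by the user. For $k=2$ the average number of points used is at most $36m$, where $m$ is the first sample size $n$ at which the convex hull has on average at most $\min(\sigma^2n^2,n/8)$ vertices. In fixed dimension $d\ge2$, letting $k$ grow slowly as $\sigma\to0$ reduces this to $(1+o(1))m$. For $d\ge 2$ and small $\sigma$, every scheme that achieves relative error $\sigma$ with probability over $3/4$ on all convex bodies needs at least $c_dm$ points on average at each body.

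## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body (compact, convex, with nonempty interior) of volume $V=|K|$. The only access to $K$ is a stream $X_1,X_2,\ldots$ of independent identically distributed (iid) uniform points. An estimate $\hat V$ may use auxiliary randomness and the points up to a stopping time $T\ge1$. The following terms come from Feng, Huber, and Ruan [7].

**Definition 1.** An estimate has *user-specified relative error* (USRE) if $\hat V/V$ has the same distribution for every $K$. It is an *$(\varepsilon,\delta)$-ras* if $\mathbb P(|\hat V/V-1|>\varepsilon)<\delta$ for every $K$.

Two kinds of USRE estimates are studied in [7], and both say something about volume.

*Example 1.* For an interval, the range of $n$ points divided by $V$ is beta distributed with parameters $n-1$ and $2$. As in the German tank problem of [7], relative error $\sigma$ takes order $\sigma^{-1}$ points.

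*Example 2.* In any dimension, suppose a set $B\subseteq K$ of positive volume is known, such as the hull of a pilot sample. The indicators of $X_i\in B$ are Bernoulli with mean $|B|/V$. The Gamma Bernoulli Approximation Scheme (GBAS) [10] then gives a USRE estimate. It takes about $\sigma^{-2}V/|B|$ points.

The first estimate is fast because it uses the extreme points of the data. The question here is whether that speed and an exact error distribution can be had together when $d\ge2$.

### 1.1 Estimates built from the convex hull

Let $H_n$ be the convex hull of $X_1,\ldots,X_n$. Write $v_n$ for its volume, $N_n$ for its number of vertices, $J_n=n-N_n$, and $D_n=1-v_n/V$. Efron's identity [6] says that
$$r_n:=\mathbb E N_n/n=\mathbb P(X_n\notin H_{n-1})=\mathbb ED_{n-1}.$$
So $r_n$ is nonincreasing, and it tends to $0$.

Gayraud [9] found the minimax rate for estimating $V$. Baldin and Reiß [1] attained it with the nearly unbiased estimate $v_n(n+1)/(J_n+1)$, working with a Poisson number of points. When the Poisson intensity is known, they also found the minimum variance unbiased estimate. Its relative variance is the Poisson analogue of $r_n/n$. This makes
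$$m=m_K(\sigma)=\min\{n\ge1:r_n\le\min(\sigma^2n,1/8)\}$$
the natural number of points for relative error $\sigma$. The $1/8$ asks that the hull fill most of $K$. The quantity $m$ depends on the unknown shape, as Table 1 shows (see [2]).

| Fixed body $K$ | Order of $r_n$ | Order of $m_K(\sigma)$ |
|---|---|---|
| Interval | $n^{-1}$ | $\sigma^{-1}$ |
| Polytope | $n^{-1}(\ln n)^{d-1}$ | $\sigma^{-1}(\ln\sigma^{-1})^{(d-1)/2}$ |
| Smooth, positive curvature | $n^{-2/(d+1)}$ | $\sigma^{-2(d+1)/(d+3)}$ |

**Table 1** The benchmark number of points

Later work gives normal approximations for general hull estimates [12] and finite sample error bounds [5]. Scenario optimization gives distribution-free, conservative bounds on the missed mass in terms of the number of extreme points [8]. None of these gives an error distribution that is exactly known.

### 1.2 Main results

Throughout, $G$ and $G'$ are independent $\mathsf{Gamma}(k,1)$ random variables.

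**Theorem 1.** *Let $k\ge2$ be an integer, $\lambda>0$, and $\sigma^2=2k/\lambda^2$. For every $d\ge1$ and every convex body $K\subset\mathbb R^d$, the estimate of Section 2.3 satisfies*
$$\ln(\hat V/V)\sim\frac{G-G'}{\lambda},\qquad \mathbb ET\le13\,m_K(\sigma)+8k\lambda .$$

The variance of $\ln(\hat V/V)$ is $\sigma^2$, and the constants do not depend on the dimension. Since $2\le\mathbb EN_m\le\sigma^2m^2$, the choice $k=2$ gives $\mathbb ET\le36m$. When $\lambda>1$, the estimate $(1-\lambda^{-2})^k\hat V$ is exactly unbiased.

With a larger shape parameter, the benchmark is met to first order.

**Theorem 2.** *Fix $d\ge2$. Let $\sigma\to0$ and $k\to\infty$ with $k^3=o(\ln\sigma^{-1})$, and set $\lambda=\sqrt{2k}/\sigma$. Then $\mathbb ET/m_K(\sigma)\to1$, uniformly over convex bodies $K\subset\mathbb R^d$.*

In this limit $\ln(\hat V/V)/\sigma$ tends to a standard normal. So asymptotically the exact error distribution costs nothing compared with the known-intensity benchmark. The last result shows that sequential sampling is necessary and that $m$ has the right order at every body.

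**Theorem 3.** *Let $d\ge2$.*

*(a) A USRE estimate with bounded $T$ equals $0$ almost surely.*

*(b) There is a $c_d>0$ such that for $0<\varepsilon\le1/24$, every $(\varepsilon,1/4)$-ras has $\mathbb ET\ge c_d\,m_K(\varepsilon)$ at every convex body $K\subset\mathbb R^d$.*

By Chebyshev's inequality, Theorem 1 with $k=2$ and $\sigma=\varepsilon/3$ is such a scheme. Since $m_K(\varepsilon/3)\le9m_K(\varepsilon)$, it is optimal at each body up to a factor depending only on $d$.

*Remark 1.* Cost here means the number of points drawn. The algorithm also evaluates integrals that depend only on the observed hull, and no claim is made about the time this takes.

Section 2 builds the estimate and proves Theorem 1. Section 3 proves Theorems 2 and 3, and Section 4 gives applications.

## 2 The estimate

The plan is to attach to each $H_n$ a subprobability density $L_n$ for $\ln\hat V$ that increases in a reverse time sense. This way of turning approximations into an exact sampler comes from the Bernoulli factories of Nacu and Peres [14] and Łatuszyński et al. [13]. The difficulty here is that deleting one vertex can change the hull drastically. It is handled by writing that change as a sequence of German tank problems.

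### 2.1 The approximating densities

Let $h_1(u)=e^{-|u|}/2$, let $h_i$ be the $i$-fold convolution of $h_1$, and put $h_0=h_{-1}=0$. Then $h_k$ is the density of $G-G'$. For $\tau\ge0$ define
$$F(u,\tau)=\sum_{i=0}^{k-1}e^{-\tau}\frac{\tau^i}{i!}\,h_{k-i}(u).$$
Note that $F(u,0)=h_k(u)$, $F\le1/2$, and $\int F(u,\tau)\,du=\mathbb P(G>\tau)$.

**Lemma 1.** *For all $u\in\mathbb R$ and $\tau\ge0$, the function $t\mapsto e^{-2t^3}F(u-t,\tau+t^2/2)$ is concave on $[0,1/4]$.*

*Proof.* For $i\ge1$, convolution preserves the inequality $h_i(u+x)\ge e^{-|x|}h_i(u)$. Hence $|h_i'|\le h_i$ and $h_{i-1}\le2h_i$. Away from the origin, $h_i''=h_i-h_{i-1}$.

Differentiating $F$ in $\tau$ replaces each $h_i$ by $h_{i-1}-h_i$. So when the first argument is nonzero,
$$F_\tau=-F_{uu},\quad |F_u|\le F,\quad|F_\tau|\le F,\quad|F_{u\tau}|\le3F,\quad F_{\tau\tau}\le F.$$
Let $f(t)=F(u-t,\tau+t^2/2)$. For $t\ne u$ these give $|f'|\le(1+t)f$ and
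$$f''=F_{uu}+F_\tau-2tF_{u\tau}+t^2F_{\tau\tau}\le(6t+t^2)f.$$
Therefore
$$(e^{-2t^3}f)''=e^{-2t^3}\left[f''-12t^2f'+(36t^4-12t)f\right]\le e^{-2t^3}f\cdot t\,(-6+13t+12t^2+36t^3),$$
which is nonpositive on $[0,1/4]$. At $t=u$ the only nonsmooth term comes from $h_1$, and its derivative jumps downward. □

For integers $0\le j\le n$, let $s_p=s_p(n,j)=\sum_{i=j+1}^n(\lambda/i)^p$. For $v>0$ set
$$L(n,j,v;y)=\mathbb 1(j\ge4\lambda)\,\lambda e^{-2s_3}F\big(\lambda(y-\ln v)-s_1,\ s_2/2\big),$$
and set $L=0$ when $v=0$. As a function of $y$, this is centered at $\ln v+s_1/\lambda\approx\ln(vn/j)$. The argument $y$ is often suppressed.

**Lemma 2.** *For $1\le j\le n$ and $0\le w\le v$ with $v>0$,*
$$\Big(\frac wv\Big)^jL(n,j,w)+\int_w^v\frac{js^{j-1}}{v^j}L(n,j-1,s)\,ds\le L(n,j,v),\tag{1}$$
$$\frac j{n+1}L(n,j-1,v)+\Big(1-\frac j{n+1}\Big)L(n,j,v)\le L(n+1,j,v).\tag{2}$$

*Proof.* If $j<4\lambda$, every term is $0$. Otherwise, with $s_p=s_p(n,j)$, let
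$$\varphi(t)=\lambda e^{-2s_3-2t^3}F\big(\lambda(y-\ln v)-s_1-t,\ (s_2+t^2)/2\big).$$
By Lemma 1, $\varphi$ is concave on $[0,\lambda/j]$. From the definition of $L$,
$$L(n,j,v)=\varphi(0),\qquad L(n+1,j,v)=\varphi\Big(\frac\lambda{n+1}\Big),\qquad L(n,j-1,v)\le\varphi\Big(\frac\lambda j\Big).$$
Concavity gives (2).

For all but at most one $v$, we also have $v\,\partial_vL(n,j,v)=\lambda\varphi'(0)$. So the tangent line bound $\varphi(\lambda/j)\le\varphi(0)+(\lambda/j)\varphi'(0)$ gives
$$\partial_v\big[v^jL(n,j,v)\big]\ge jv^{j-1}L(n,j-1,v).$$
Since $L$ is bounded and locally Lipschitz in $v>0$, integrating gives (1). □

### 2.2 Peeling the hull

The left side of (1) is an expectation over the largest of $j$ uniforms on $[0,v]$, censored below at $w$. The next lemma applies it one direction at a time, in the manner of Tukey's statistically equivalent blocks [16].

**Lemma 3.** *Let $Q$ be a convex body, $A\subset Q$ a nonempty finite set, and $Z_1,\ldots,Z_j$ iid uniform on $Q$, where $j\le n$. Let $H$ be the convex hull of $A$ and the $Z_i$, and let $J$ count the $Z_i$ that are not vertices of $H$. Then*
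$$\mathbb EL(n,J,|H|)\le L(n,j,|Q|).$$

*Proof.* Fix a sequence $\omega_1,\omega_2,\ldots$ dense in the unit sphere. Put $Q_0=Q$ and
$$Q_t=Q_{t-1}\cap\{x:\omega_t\cdot x\le\max_{z\in H}\omega_t\cdot z\}.$$
At step $t$, reveal a point $Z_i$ if it attains this maximum. Let $j_t$ count the points still hidden after step $t$. The claim is that, given everything revealed so far, the hidden points are iid uniform on $Q_t$.

Suppose this holds after step $t-1$. Give each hidden point $Z$ the score $|\{x\in Q_{t-1}:\omega_t\cdot x\le\omega_t\cdot Z\}|$. The scores are iid uniform on $[0,|Q_{t-1}|]$. Let $W$ be the largest score, and let $w$ be the largest value of the same expression over $A$ and the revealed points.

If $W\le w$, then $(j_t,|Q_t|)=(j_{t-1},w)$. Otherwise $(j_t,|Q_t|)=(j_{t-1}-1,W)$. In both cases, all that is learned about the points that stay hidden is that they lie in $Q_t$. This proves the claim. By (1), $L(n,j_t,|Q_t|)$ is a nonnegative supermartingale. (It stays at $0$ once $j_t=0$.)

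Density of the directions gives $Q_t\downarrow H$, and shows that each $Z_i$ that is a vertex is eventually revealed. Almost surely no $Z_i$ is involved in a tie, so only vertices are revealed. Hence $j_t=J$ for large $t$, and Fatou's lemma finishes the proof. □

Now let $L_0=0$, and for $n\ge1$ let
$$L_n(y)=L(n,J_n,v_n;y),\qquad L_n^*(y)=\mathbb E[L_{n-1}(y)\mid H_n].$$
The joint density of the points is constant on $K^n$. So given $H_n$, the sample is a uniformly random ordering of the $N_n$ vertices and $J_n$ iid uniform points of $H_n$. In particular, $L_n^*$ is determined by $n$ and $H_n$ without knowledge of $K$.

**Lemma 4.** *Almost surely, $L_n^*\le L_n$.*

*Proof.* If $J_n=0$ then $J_{n-1}=0$, and both sides vanish. Otherwise $H_n$ is almost surely a convex body. Condition on $H_n$.

With probability $J_n/n$ the point $X_n$ is not a vertex, and then $L_{n-1}=L(n-1,J_n-1,v_n)$.

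If $X_n$ is a given vertex, apply Lemma 3 with $Q=H_n$ and $A$ the set of other vertices. These remain vertices of $H_{n-1}$, so the conditional mean of $L_{n-1}$ is at most $L(n-1,J_n,v_n)$. Now average the two cases and use (2). □

### 2.3 The algorithm

Let $M_n=\int L_n(y)\,dy$ and $M_n^*=\int L_n^*(y)\,dy$. With $s_p=s_p(n,J_n)$ and $G$ independent of the data,
$$M_n=\mathbb 1(J_n\ge4\lambda)\,e^{-2s_3}\,\mathbb P(G>s_2/2\mid H_n).\tag{3}$$
Since $N_n\ge1$, we have $M_n^*\le M_n<1$. For $n=1,2,\ldots$, do the following.

1. Draw $X_n$ and update the hull.
2. With probability $(M_n-M_n^*)/(1-M_n^*)$, stop. Otherwise go on to $n+1$.
3. On stopping, draw $Y$ with density proportional to $L_n-L_n^*$, and return $\hat V=e^Y$.

**Lemma 5.** *For all $n$, $\mathbb P(T>n\mid H_n)=1-M_n$. Moreover $T<\infty$ almost surely, and $Y-\ln V\sim(G-G')/\lambda$.*

*Proof.* Assume the first claim for $n-1$. The point $X_n$ is independent of the past, so $\mathbb P(T>n-1\mid H_{n-1},X_n)=1-M_{n-1}$. Since $H_n$ is a function of $(H_{n-1},X_n)$, this gives $\mathbb P(T>n-1\mid H_n)=1-M_n^*$. Steps 2 and 3 depend on the data only through $H_n$, so
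$$\mathbb P(T=n,\,Y\in dy\mid H_n)=(L_n(y)-L_n^*(y))\,dy.$$
Integrating over $y$ completes the induction. Taking expectations and summing over $n$ gives
$$\mathbb P(T\le n,\,Y\in dy)=\mathbb EL_n(y)\,dy.$$

As $n\to\infty$, both $v_n\to V$ and $N_n/n\to0$ in probability. Hence $s_p\le\lambda^pN_n/J_n\to0$ in probability. By bounded convergence, $\mathbb EL_n(y)$ increases to $\lambda h_k(\lambda(y-\ln V))$. This is a probability density, which proves both remaining claims. □

### 2.4 The number of points

**Lemma 6.** *With $m=m_K(\sigma)$ and $R=6m+4k\lambda$, we have $\mathbb P(T>n)\le R^2/n^2$ for all $n\ge1$.*

*Proof.* It suffices to consider $n\ge R$, so that $n\ge2m$ and $n\ge8\lambda$. Note that $mr_m\ge2$, and so $m\ge16$.

Suppose $qm\le n$, and place $q$ given points in $q$ disjoint blocks of $m$ points. If all $q$ are vertices of $H_n$, then each is a vertex of the hull of its own block. Hence
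$$\mathbb E[N_n(N_n-1)\cdots(N_n-q+1)]\le(nr_m)^q.$$
Taking $q=1$ and $q=2$, and using $r_m\le\sigma^2m$, gives
$$\mathbb EN_n\le\sigma^2mn,\qquad\mathbb EN_n^2\le\tfrac32(\sigma^2mn)^2.$$
Taking $q=\lfloor n/m\rfloor\le n/4$, and using $r_m\le1/8$, gives
$$\mathbb P(N_n>n/2)\le\frac{(n/8)^q}{(n/4)^q}=2^{-q}\le\frac{3m^2}{n^2}.$$

On the event $N_n\le n/2$, we have $J_n\ge4\lambda$,
$$s_2\le\lambda^2\Big(\frac1{J_n}-\frac1n\Big)\le\frac{2\lambda^2N_n}{n^2},\qquad s_3\le\frac{4\lambda^3N_n}{n^3}.$$
Also $\mathbb P(G\le kx)\le5x^2$. For $k=2$ this follows by bounding the density, and for $k\ge3$ from Markov's inequality for $G^{-2}$. So on this event (3) gives
$$1-M_n\le2s_3+5\Big(\frac{s_2}{2k}\Big)^2\le\frac{8\lambda^3N_n}{n^3}+\frac{20N_n^2}{\sigma^4n^4}.$$
Combining these bounds with Lemma 5,
$$\mathbb P(T>n)\le\frac{3m^2+16k\lambda m+30m^2}{n^2}\le\frac{R^2}{n^2}.\qquad□$$

Summing $\min(1,R^2/n^2)$ gives $\mathbb ET\le1+2R\le13m+8k\lambda$. Together with Lemma 5, this proves Theorem 1.

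## 3 Comparison with the benchmark

In this section $d\ge2$. The notation $\lesssim$ and $\asymp$ hides constants that depend only on $d$. By scaling, take $V=1$ except in the proof of Theorem 3(a). Bárány and Larman [2] showed that for all convex bodies and all $n\ge2$,
$$(\ln n)^{d-1}/n\lesssim r_n\lesssim n^{-2/(d+1)}.\tag{4}$$

### 3.1 Integrals over caps

The following lemmas are a continuous substitute for the cap coverings of [2]. For $\xi\in\mathbb R^d$ let
$$\ell_\xi(x)=\max_{z\in K}\xi\cdot(z-x),\qquad C_\xi=\{x\in K:\ell_\xi(x)\le1\},\qquad c_\xi=|C_\xi|.$$
Every intersection of $K$ with a closed half-space that has positive volume is one of the *caps* $C_\xi$. Shrinking toward a point where $\ell_\xi=0$ shows that $c_{\xi/a}\le a^dc_\xi$ for $a\ge1$.

The first lemma controls how caps overlap. Its proof is the contour argument of Fejér and Riesz for Hilbert's inequality, applied along each ray.

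**Lemma 7.** *For measurable $\psi\ge0$,*
$$\int_K\Big(\int\psi(\xi)\mathbb 1(x\in C_{\xi/4})\,d\xi\Big)^2dx\lesssim\int\psi(\xi)^2\,d\xi.$$

*Proof.* Since $\mathbb 1(x\in C_{\xi/4})\le e^{4-\ell_\xi(x)}$, by duality it suffices to show
$$\int\Big(\int_K\eta(x)e^{-\ell_\xi(x)}\,dx\Big)^2d\xi\le(2\pi)^d\int_K\eta^2\tag{5}$$
for real, smooth $\eta$ compactly supported in the interior of $K$.

For a unit vector $\omega$, let $\Psi(z)=\int\eta(x)e^{-z\ell_\omega(x)}dx$. This function is entire. Integration by parts shows that it decays faster than any power of $|z|$ on $\operatorname{Re}z\ge0$. Cauchy's theorem for $\Psi(z)^2z^{d-1}$ on the first quadrant gives
$$\int_0^\infty\Psi(t)^2t^{d-1}dt\le\int_0^\infty|\Psi(it)|^2t^{d-1}dt.$$
Here $|\Psi(it)|$ is the modulus of the Fourier transform of $\eta$ at $t\omega$. Integrating over $\omega$ and using Plancherel's theorem gives (5). □

**Lemma 8.** *For every cap $C$,*
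$$\int c_\xi\,\mathbb 1(C_\xi\subseteq C\subseteq C_{\xi/4})\,d\xi\gtrsim1.$$

*Proof.* Write $C=C_{\xi_0}$, and choose $x_0\in K$ with $\ell_{\xi_0}(x_0)=0$. Consider those $\zeta$ with $|\zeta\cdot(x-x')|\le1$ for all $x,x'\in C$. By John's ellipsoid theorem they form a set of volume $\gtrsim1/|C|$.

For such a $\zeta$, convexity gives $|\zeta\cdot(x-x_0)|\le\max(1,\ell_{\xi_0}(x))$ on $K$. Put $\xi=2\xi_0+\zeta$. Then $0\le\ell_\xi(x_0)\le1$, and
$$\ell_\xi(x)=2\ell_{\xi_0}(x)+\zeta\cdot(x_0-x)+\ell_\xi(x_0).$$
This exceeds $1$ outside $C$ and is at most $4$ on $C$. So $C_\xi\subseteq C\subseteq C_{\xi/4}$, and $c_\xi\ge4^{-d}|C|$. □

Call a cap *empty* if it misses $H_n$. By Lemma 8, if $x$ and $z$ lie in a common empty cap, then
$$1\lesssim\int\mathbb 1(C_\xi\text{ empty})\,c_\xi\,\mathbb 1(x,z\in C_{\xi/4})\,d\xi.\tag{6}$$
For $t\ge1$, define $I(t)=\int(1-c_\xi)^tc_\xi^2\,d\xi$.

**Lemma 9.** *If $n\ge2$, $t\ge1$, and $n/8\le t\le8n$, then $I(t)\asymp r_n$.*

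*Proof.* Let $\beta=\int\mathbb 1(C_\xi\text{ empty})c_\xi^2\,d\xi$. Every $x\in K\setminus H_n$ lies in an empty cap. Integrating (6) with $z=x$ gives $D_n\lesssim\beta$.

Conversely, $g(x)=\int\mathbb 1(C_\xi\text{ empty})c_\xi\mathbb 1(x\in C_\xi)\,d\xi$ vanishes on $H_n$ and has $\int g=\beta$. Lemma 7 gives $\int g^2\lesssim\beta$. By Cauchy–Schwarz, $\beta^2\lesssim D_n\beta$. Applying this first with $\xi$ restricted to a bounded set shows that $\beta\lesssim D_n$. Taking expectations, $I(n)\asymp\mathbb ED_n=r_{n+1}$ for all $n\ge1$.

Since $I$ is nonincreasing, it remains to show $I(2t)\gtrsim I(t)$. Suppose $C_\xi\ne K$. Shrink $C_\xi$ by the factor $1-1/(2d)$ toward one of its points with $\ell_\xi=1$. The image has volume at least $c_\xi/2$ and meets $C_{2d\xi}$ in a null set. Hence $(2d)^{-d}c_\xi\le c_{2d\xi}\le c_\xi/2$. Substituting $2d\xi$ for $\xi$ and using $(1-c/2)^2\ge1-c$ gives $I(2t)\ge(2d)^{-d}I(t)$. □

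### 3.2 The asymptotic number of points

Theorem 2 needs $N_n$ to be concentrated for an arbitrary body. Variance bounds for random polytopes were obtained for smooth bodies in [15], for polytopes in [3], and in the plane in [4]. The general case was conjectured in [3]. It is only a tool here, and is proved by combining the Efron–Stein approach of [15] with Lemma 7.

**Lemma 10.** $\mathbb V(N_n)\lesssim\mathbb EN_n$.

*Proof.* Assume $n\ge5$, since smaller $n$ are trivial. For $p\in\{n-3,n-2\}$, let $\Delta_p=|H_{p+1}\setminus H_p|$. A cap that misses $H_p$ and contains a point of $H_{p+1}$ must contain $X_{p+1}$. So integrating (6) over $x\in H_{p+1}\setminus H_p$ gives
$$\Delta_p\lesssim\int\mathbb 1(C_\xi\cap H_p=\emptyset)\,c_\xi^2\,\mathbb 1(X_{p+1}\in C_{\xi/4})\,d\xi.$$
Average over $X_{p+1}$, using Lemma 7 for the second moment. Since $c(1-c)^t\le1/t$, Lemma 9 gives
$$\mathbb E\Delta_p\lesssim\int(1-c_\xi)^pc_\xi^3\,d\xi\lesssim\frac{r_n}n,\qquad\mathbb E\Delta_p^2\lesssim\int(1-c_\xi)^pc_\xi^4\,d\xi\lesssim\frac{r_n}{n^2}.$$
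Thus $r_{n-1}-r_n=\mathbb E\Delta_{n-2}\lesssim r_n/n$. The Efron–Stein inequality gives $\mathbb V(D_{n-2})\le n\,\mathbb E\Delta_{n-3}^2\lesssim r_n/n$.

Two vertices of $H_n$ both lie outside the hull of the other $n-2$ points. So $\mathbb E[N_n(N_n-1)]\le n^2\,\mathbb ED_{n-2}^2$, and
$$\mathbb V(N_n)\le nr_n+n^2(r_{n-1}^2-r_n^2)+n^2\,\mathbb V(D_{n-2})\lesssim nr_n.\qquad□$$

*Proof of Theorem 2.* Let $K$ vary arbitrarily with $\sigma$. Since $m\ge1/\sigma$, (4) gives $\sigma^2m^2\ge mr_m\gtrsim\ln\sigma^{-1}$. Therefore $k\lambda/m\to0$. Also $r_{m-1}\le1/8$ eventually, and then $r_{m-1}>\sigma^2(m-1)$.

Fix $x>0$ and let $n=\lfloor xm\rfloor$. By (4) and Lemma 10, $N_n/(nr_n)\to1$ and $J_n/n\to1$ in probability. So $\mathbb P(J_n\ge4\lambda)\to1$, and $s_2/(2k)$ is asymptotic in probability to $r_n/(\sigma^2n)$. Recall also that $G/k\to1$ in probability.

If $x>1$, then $r_n/(\sigma^2n)\le m/n\to1/x<1$. Moreover $s_3\le\lambda s_2/J_n\to0$ in probability, because $k\lambda/m\to0$. By (3), $\mathbb P(T>xm)\to0$.

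If $x<1$, then $r_n/(\sigma^2n)\ge(m-1)/n\to1/x>1$. By (3), $\mathbb P(T>xm)\to1$.

Lemma 6 allows dominated convergence in $\mathbb ET/m=\int_0^\infty\mathbb P(T>xm)\,dx$, and the limit is $1$. □

### 3.3 Lower bounds

*Proof of Theorem 3(a).* Suppose $T\le n$ always, and $\hat V/V$ is distributed as $\rho$ for every $K$. Let $\Phi(x_1,\ldots,x_n)$ be the conditional mean of $e^{-|\hat V|}$ given the first $n$ points. Then
$$\int_{K^n}\Phi=P(V),\qquad\text{where }P(V)=V^n\,\mathbb Ee^{-V|\rho|}.$$

Take a ball of volume $V$ and $n+1$ disjoint caps of small volume $t$. For a set $S$ of these caps, let $K_S$ be the closure of the ball with those caps removed. Since $n$ points cannot meet all $n+1$ caps, inclusion–exclusion gives $\sum_S(-1)^{\#S}\mathbb 1(x\in K_S^n)=0$ for almost every $x$. Multiplying by $\Phi$ and integrating,
$$\sum_S(-1)^{\#S}P(V-t\,\#S)=0.$$
The function $P$ is smooth on $(0,\infty)$. Dividing by $t^{n+1}$ and letting $t\to0$ shows that $P^{(n+1)}=0$. So $\mathbb Ee^{-V|\rho|}$ is a bounded polynomial in $1/V$, hence constant. This forces $\rho=0$. □

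Part (b) removes caps at random, as in [9], except that the caps now adapt to $K$ and may overlap.

*Proof of Theorem 3(b).* Assume $\mathbb ET<\infty$ at $K$, and let $n_1=\lceil8\,\mathbb ET\rceil\le9\,\mathbb ET$. For $n\ge n_1$, the event $\{T\le n,\ \hat V\ge1-\varepsilon\}$ has probability at least $5/8$ under $K$. It has probability at most $1/4$ under any body of volume at most $1-3\varepsilon$. Hence:

(∗) The law of $n$ points from $K$ has total variation distance at least $3/8$ from every mixture of the laws of $n$ points from such bodies.

A shrunken copy of $K$ inside $K$ with volume $1-3\varepsilon$ gives distance at most $3\varepsilon n_1$ when $n=n_1$. So $1/\varepsilon\le8n_1$. Let $B$ be a large integer depending only on $d$, and let
$$n=\max(n_1,\lceil B/\varepsilon\rceil)\le8Bn_1.$$
It is enough to show that $r_n\le B\varepsilon^2n$. Indeed, then $r_{Bn}\le\min(\varepsilon^2Bn,1/8)$ by (4), and so $m_K(\varepsilon)\le Bn\le72B^2\,\mathbb ET$.

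Suppose instead that $r_n>B\varepsilon^2n$. Put $q=8\varepsilon/I(8n)$ and
$$g(x)=\int(1-c_\xi)^{4n}c_\xi\mathbb 1(x\in C_\xi)\,d\xi.$$
Lemmas 7 and 9 give
$$nq^2\int g^2\lesssim nq^2I(8n)\lesssim n\varepsilon^2/r_n<1/B.\tag{7}$$
Let $U$ be the union of the caps $C_\xi$ over a Poisson process of $\xi$ with intensity $\Lambda(d\xi)=q(1-c_\xi)^{8n}c_\xi\,d\xi$. The set $K\setminus U$ is convex.

The sum of the volumes of these caps has mean $8\varepsilon$. Its variance is at most $qI(4n)/(4n)\lesssim\varepsilon^2/B$. The sum of the volumes of their pairwise intersections has mean at most $q^2\int g^2\lesssim\varepsilon/B^2$. Thus $3\varepsilon\le|U|\le12\varepsilon\le1/2$ with probability $1-O(1/B)$.

Since $\mathbb P(x\in U)\le qg(x)$, (7) shows that $\Gamma(U)=4nq\int_Ug$ has mean $O(1/B)$. So the event
$$\mathcal E=\{3\varepsilon\le|U|\le1/2,\ \Gamma(U)\le B^{-1/2}\}$$
has probability $1-O(B^{-1/2})$.

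Mix over the closures of $K\setminus U$, with $U$ conditioned on $\mathcal E$. Let $\mathcal L$ be the likelihood ratio of this mixture with respect to $K$ for $n$ points. For two independent copies $U,U'$ that satisfy $\mathcal E$,
$$\Big(\frac{1-|U\cup U'|}{(1-|U|)(1-|U'|)}\Big)^n\le e^{4n|U\cap U'|},$$
and $\mathbb E\mathcal L^2$ is the conditional mean of the left side. For fixed $U$ and unconditioned $U'$, the exponential formula for Poisson processes gives
$$\mathbb Ee^{4n|U\cap U'|}\le\exp\int\big(e^{4n|U\cap C_\xi|}-1\big)\Lambda(d\xi)\le\exp\int4n|U\cap C_\xi|\,e^{4nc_\xi}\Lambda(d\xi)\le e^{\Gamma(U)}.$$
Therefore $\mathbb E\mathcal L^2\le\mathbb P(\mathcal E)^{-1}\exp(B^{-1/2})$. The total variation distance is at most $\frac12(\mathbb E\mathcal L^2-1)^{1/2}$, which is below $3/8$ for large $B$. This contradicts (∗). □

## 4 Applications

### 4.1 Exact confidence intervals

Given $\delta$, choose $z$ with $\mathbb P(|G-G'|>z)=\delta$. Then $[\hat Ve^{-z/\lambda},\hat Ve^{z/\lambda}]$ contains $V$ with probability exactly $1-\delta$ for every convex body.

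As in [7], the failure probability can be reduced by biasing the estimate. The density $h_k$ is symmetric and unimodal, so for $0<\varepsilon<1$ the best constant multiple of $\hat V$ is $\sqrt{1-\varepsilon^2}\,\hat V$. Its failure probability is exactly
$$\mathbb P(|G-G'|>z),\qquad z=\frac\lambda2\ln\frac{1+\varepsilon}{1-\varepsilon}.$$
For $k=2$ this equals $(1+z/2)e^{-z}$. For instance, $k=2$ and $\lambda=60$ give a $(0.1,0.01)$-ras for the volume of every convex body in every dimension.

### 4.2 Log-concave integration

Let $f$ be log-concave on $\mathbb R^d$ with $0<\int f<\infty$. Suppose that iid draws $X$ from the density $f/\int f$ are available, along with the values $f(X)$. With an independent $E\sim\mathsf{Exp}(1)$, the point $(X,E-\ln f(X))$ is a draw from the measure $\nu(dx\,dy)=e^{-y}dx\,dy$, restricted to the convex set
$$\{(x,y):y\ge-\ln f(x)\}$$
and normalized. The $\nu$-measure of this set is $\int f$.

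Section 2 used only that the measure is known, has a positive density, and gives the convex set finite mass. So Theorem 1 holds with $\nu$ in place of volume, and gives a USRE estimate of $\int f$.

Because $r_n\to0$, we have $m(\sigma)=o(\sigma^{-2})$. With $k=2$, the average number of draws is therefore $o(\sigma^{-2})$ for each fixed $f$. The gamma estimates [10, 11] behind the integration methods of [7] use order $\sigma^{-2}$ draws. This gain is asymptotic for fixed $f$, and in high dimension $r_n$ can fall very slowly.

## References

1. Baldin, N., Reiß, M.: Unbiased estimation of the volume of a convex body. Stochastic Process. Appl. **126**, 3716–3732 (2016). arXiv:1502.05510
2. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35**, 274–291 (1988)
3. Bárány, I., Reitzner, M.: On the variance of random polytopes. Adv. Math. **225**, 1986–2001 (2010)
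4. Bárány, I., Steiger, W.: On the variance of random polygons. Comput. Geom. **46**, 173–180 (2013)
5. Chatterjee, S., Diaconis, P., Holmes, S.: Estimating the size of a set using cascading exclusion (2025). arXiv:2508.05901
6. Efron, B.: The convex hull of a random set of points. Biometrika **52**, 331–343 (1965)
7. Feng, J., Huber, M., Ruan, Y.: Monte Carlo with user-specified relative error. In: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016). Springer (2018)
8. Garatti, S., Campi, M.C.: Risk and complexity in scenario optimization. Math. Program. **191**, 243–279 (2022)
9. Gayraud, G.: Estimation of functionals of density support. Math. Methods Statist. **6**, 26–46 (1997)
10. Huber, M.: A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms **50**, 173–182 (2017). arXiv:1309.5413
11. Huber, M.: An estimator for Poisson means whose relative error distribution is known (2016). arXiv:1605.09445
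12. Last, G., Molchanov, I.: Poisson hulls (2022). arXiv:2212.02150
13. Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G.O.: Simulating events of unknown probabilities via reverse time martingales. Random Structures Algorithms **38**, 441–452 (2011)
14. Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. **15**, 93–115 (2005)
15. Reitzner, M.: Random polytopes and the Efron–Stein jackknife inequality. Ann. Probab. **31**, 2136–2166 (2003)
16. Tukey, J.W.: Non-parametric estimation II. Statistically equivalent blocks and tolerance regions, the continuous case. Ann. Math. Statist. **18**, 529–539 (1947)
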